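# Optimal control on stratified domains with noise in the open strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic control problems on a stratification of $\mathbb R^N$. In the open strata the state is a uniformly nondegenerate controlled diffusion. The other strata form a locally conical network of hypersurfaces without cusps, and each carries its own deterministic, tangentially controllable dynamics. Under a convexity assumption we prove that optimal controls exist. The value function is the only bounded viscosity solution of the stratified Hamilton–Jacobi equation that satisfies a Harnack inequality in each region adjacent to a stratum of codimension at least two. This extra condition is automatic in the plane. It is automatic in every dimension if the covariance is continuous and uncontrolled. An example in $\mathbb R^3$ shows that it cannot be omitted in general.

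## 1. Introduction

Bressan and Hong [7] introduced control problems in which each stratum of a stratified space has its own dynamics and cost. They characterized the value function by testing lower solutions separately on each stratum. This first order theory has since been developed extensively [2, 3, 4, 5, 15].

The present paper asks what becomes of this characterization when the motion outside the lower dimensional strata is random. Trajectories that meet a stratum infinitely often, the main technical difficulty in [7], are now the rule. It turns out that conditions on the individual strata no longer suffice, and we identify an additional condition that restores uniqueness.

Let $N\ge2$ and consider a partition
$$\mathbb R^N=\mathcal M_1\cup\dots\cup\mathcal M_I\tag{1}$$
into smooth embedded submanifolds. We assume that each point of $\mathcal M_i$ has a neighborhood in which all other strata have larger dimension. Strata of dimension less than $N$ are called *highways*, and their union is a closed set $\Sigma$. We write $i(x)=i$ if $x\in\mathcal M_i$.

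An *admissible process* is a weak solution of
$$dX_t=f_{i(X_t)}(X_t,\alpha_t)\,dt+\sigma_{i(X_t)}(X_t,\alpha_t)\,dW_t,\qquad X_0=\bar x,\tag{2}$$
with a progressively measurable control $\alpha_t\in A_{i(X_t)}$. Given $\beta>0$, its cost is
$$J\doteq\mathbb E\int_0^\infty e^{-\beta t}\ell_{i(X_t)}(X_t,\alpha_t)\,dt,\tag{3}$$
and the value function is
$$V(\bar x)\doteq\inf J,\tag{4}$$
the infimum being over all admissible processes. Put $a_i\doteq\frac12\sigma_i\sigma_i^T$.

**(H1)** The sets $A_i$ are compact and nonempty. The functions $f_i,\sigma_i,\ell_i$ are continuous on $\mathcal M_i\times A_i$. For some $0<\lambda\le\Lambda$ one has $|f_i|\le\Lambda$, $0\le\ell_i\le\Lambda$, and:

(a) On an open stratum, $\lambda I\le a_i\le\Lambda I$, the functions $f_i,\sigma_i$ are Lipschitz in $x$ uniformly in $\alpha$, and $\ell_i$ is uniformly continuous. We extend them to $\overline{\mathcal M}_i$.

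(b) On a highway, $\sigma_i=0$. The set $f_i(x,A_i)$ lies in the tangent space $T_x\mathcal M_i$ and contains all tangent vectors of length at most $\lambda$.

The controller also chooses the weak solution. On reaching a highway, the controller may follow it or ignore it.

**A related differential inclusion.** With $i=i(x)$, define
$$\widehat F(x)\doteq\big\{(a_i(x,\alpha),f_i(x,\alpha),c)\,;\ \alpha\in A_i,\ \ell_i(x,\alpha)\le c\le\Lambda\big\},\tag{5}$$
$$G(x)\doteq\bigcap_{\varepsilon>0}\overline{\rm co}\bigcup_{|x'-x|<\varepsilon}\widehat F(x').\tag{6}$$
The convexity assumption of [7] takes the following form.

**(H2)** $\widehat F(x)$ is the set of those $(a,f,c)\in G(x)$ for which $f$ and the range of $a$ lie in $T_x\mathcal M_{i(x)}$.

We also need a geometric assumption.

**(H3)** Let $x_0$ lie on a highway $\mathcal M$ of dimension $k=N-m$. There is a $\mathcal C^{1,1}$ chart around $x_0$ in which $x_0=0$, $\mathcal M=\mathbb R^k\times\{0\}$, and each stratum is the product of $\mathbb R^k$ with a cone. Moreover $\Sigma=\mathbb R^k\times\Gamma$, where $\Gamma$ is the image of a finite union of $(m-1)$-dimensional closed convex polyhedral cones under a positively homogeneous bi-Lipschitz homeomorphism of $\mathbb R^m$.

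This covers polyhedral complexes of pure dimension $N-1$ and conical points. It excludes cusps, and highways that are not attached to any hypersurface. The components of the complement of $\Sigma$ in a ball of this chart are called the *regions at $x_0$*.

**Example 1 (Roads in a noisy plane).** Let $\Sigma\subset\mathbb R^2$ consist of finitely many smooth compact arcs, meeting only at endpoints and at nonzero angles. Off the roads, let $dX=\alpha\,dt+dW$ with $|\alpha|\le1$. On the $i$-th road one moves without noise, at any speed up to $c_i>0$. Let the cost be as in (H1) and independent of the control. If the cost at each endpoint does not exceed its lower limits along the adjacent roads, then (H1)–(H3) hold.

**The Hamilton–Jacobi equation.** The equation associated with (2)–(4) is
$$\beta u+H(x,Du,D^2u)=0,\qquad H(x,p,X)\doteq\max_{(a,f,c)\in G(x)}\{-{\rm tr}(aX)-f\cdot p-c\}.\tag{7}$$
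An *upper solution* is a lower semicontinuous viscosity supersolution of (7) in the usual sense. Lower solutions are defined in Section 3.

We say that $u$ satisfies the *Harnack condition* if, for each point $x_0$ of a stratum $\mathcal M$ of codimension at least two, there is $C_H\geq1$ such that
$$u(y)-\inf_{S\cap B(y,r)}u\ \le\ C_H\Big(\sup_{S\cap B(y,C_Hr)}u-u(y)+r|\log r|\Big)\tag{8}$$
for every region $S$ at $x_0$, all $y\in\mathcal M$ near $x_0$, and all small $r$. Every Lipschitz function satisfies (8). The condition allows singularities such as $r^{1/2}$ at the end of a road. It excludes a power singularity that is negative throughout one region.

Under (H1)–(H3) we prove the following.

- Optimal processes exist, and $V$ is the unique bounded viscosity solution that satisfies the Harnack condition (Theorem 1 and Corollary 1).
- The Harnack condition can be dropped if no stratum has codimension larger than two, or if the covariance is continuous across $\Sigma$ and independent of the control (Theorem 3).
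- It cannot be dropped in general, even for two constant covariances in $\mathbb R^3$ (Theorem 4).

We mention some relations with earlier work. Second order junction problems have been studied with Kirchhoff conditions [16], and with a diffusion that vanishes at the junction [14]. Fully nonlinear transmission problems across one interface are treated in [19, 11]. The comparison theorem in [11] concerns a flat interface, constant coefficients, and a uniformly oblique condition that excludes motion confined to the interface. Bass and Pardoux [6] allow piecewise constant covariances on polyhedra, with no control and no dynamics on the faces. The preprint [17] uses another notion of solution, in which tests are not restricted to strata. We know of no earlier comparison theorem for nondegenerate diffusions coupled to highways with edges and corners.

As in [7, 3], we argue by induction on the strata. The tangential regularization of [2, 3] is not available, because translations along a stratum change the diffusion in the normal directions. Instead, we replace the lower solution by smooth functions in small portions, in thinner and thinner tubes around the stratum. The Harnack condition allows a portion of order $1/n$ at the $n$-th step, so the procedure ends after finitely many steps.

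Section 2 proves the existence of optimal processes. Section 3 shows that $V$ is a viscosity solution satisfying (8). Section 4 deals with uniqueness.

## 2. Existence of an optimal control

Let $\mathcal F$ be the set of $\varphi\in\mathcal C^2(\mathbb R^N)$, bounded together with their first two derivatives, such that $\beta\varphi+H(x,D\varphi,D^2\varphi)\le0$ everywhere. For $g=(a,f,c)$ write $L_g\varphi={\rm tr}(aD^2\varphi)+f\cdot D\varphi$.

**Theorem 1.** *Let (H1), (H2) hold. Then every initial point admits an optimal process. The value function is the smallest bounded upper solution, and*
$$V=\sup_{\varphi\in\mathcal F}\varphi.\tag{9}$$

Formula (9) is a duality of the type found by Fleming and Vermes [13]. The Markov chain below is modeled on the existence proof for martingale problems in [12, Section 4.5].

*Proof.* Call $\Phi$ the right-hand side of (9). The maximum principle gives $0\le\Phi\le\Lambda/\beta$, and Itô's formula gives $\Phi\le V$. It suffices to show that $\Phi$ is an upper solution, and that for every bounded upper solution $v$ some admissible process has cost at most $v(\bar x)$.

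**1. ($\Phi$ is an upper solution).** The inequalities defining $\mathcal F$ are linear. Hence the usual smooth convex regularization of $\max\{\varphi_1,\varphi_2\}$ at scale $\delta$, lowered by $C\delta$, belongs to $\mathcal F$ if $\varphi_1,\varphi_2$ do. A finite covering then gives:

$(*)$ *A continuous function that is strictly below $\Phi$ on a compact set is strictly below some $\varphi\in\mathcal F$ on that set.*

Suppose a test function $\psi$ touches $\Phi$ strictly from below at $x$ and violates the supersolution inequality. Since $G$ is upper semicontinuous, $\psi+\delta$ is a subsolution near $x$ for small $\delta$. By $(*)$, it lies strictly below some $\varphi\in\mathcal F$ on a small annulus around $x$. Gluing the two functions by a regularized maximum gives an element of $\mathcal F$ that exceeds $\Phi$ at $x$, a contradiction.

**2. (A Markov chain).** Fix a small $h>0$. Add a point at infinity to the graph of $G$. For $\varphi\in\mathcal C_c^2$, consider on this compact space the lower semicontinuous function
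$$\Psi_\varphi(x,g)=(1-\beta h)v(x)+hc-\varphi(x)+hL_g\varphi(x),\qquad\Psi_\varphi(\infty)=-\|v\|_\infty .$$
Then $\min\Psi_\varphi\le v(\bar x)-\varphi(\bar x)$. To see this, use the supersolution inequality at a minimum point of $v-\varphi$, or use the point at infinity if there is no minimum.

The minimax theorem gives one probability measure $\pi$ with $\int\Psi_\varphi\,d\pi\le v(\bar x)-\varphi(\bar x)$ for all $\varphi$. By linearity in $\varphi$,
$$\int(\varphi-hL_g\varphi)\,d\pi=\varphi(\bar x),\qquad\int\big((1-\beta h)v+hc\big)\,d\pi\le v(\bar x).\tag{10}$$
Here the first identity, applied to cutoff functions, shows that $\pi$ does not charge infinity. By truncation it extends to polynomials. Thus $x-\bar x$ has mean $O(h)$, second moment $O(h)$ and fourth moment $O(h^2)$.

Select $\pi$ measurably in $\bar x$ and use it as the transition law of a chain $(X_n,g_n)$. By (10), $\varphi(X_n)-h\sum_{j=1}^nL_{g_j}\varphi(X_j)$ is a martingale, and
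$$\mathbb E\sum_{j\ge1}h(1-\beta h)^{j-1}c_j\le v(\bar x).$$

**3. (Passage to the limit).** By the moment bounds, the interpolations of $(X_n,h\sum_{j\le n}g_j)$ with time step $h$ are tight. A limit as $h\to0$ has the form $(X_t,\int_0^tg_s\,ds)$, where $g_t=(a_t,f_t,c_t)$ and $\varphi(X_t)-\int_0^tL_{g_s}\varphi(X_s)\,ds$ is a martingale. Convexity and upper semicontinuity give $g_t\in G(X_t)$ for a.e. $t$. Moreover $\mathbb E\int_0^\infty e^{-\beta t}c_t\,dt\le v(\bar x)$.

**4. (The limit is admissible).** Flatten a highway $\mathcal M$ locally to $\{z=0\}$, with $z\in\mathbb R^m$. Let $Z$ be the $z$-component of the localized process. By the occupation time formula, the quadratic variation of $Z$ does not charge $\{Z=0\}$. Since $a_t\ge(\lambda/\Lambda)|a_t|I$, we get $a_t=0$ for a.e. $t$ with $X_t\in\mathcal M$.

We claim that $f_t$ is tangent to $\mathcal M$ at almost all these times. If $m=1$ this is clear, because no other highway is nearby. If $m\ge2$, then ${\rm tr}(a_tD^2|z|)\ge|a_t|/(C|z|)$. Itô's formula for $(|z|^2+\delta^2)^{1/2}$ and Fatou's lemma yield
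$$\mathbb E\int_0^T\frac{|a_t|}{|Z_t|}\,1_{\{Z_t\ne0\}}\,dt<\infty .$$
Apply Itô's formula to $\delta\zeta(z/\delta)$, where $\zeta$ is smooth, supported in the unit ball, and $\zeta(z)=z$ near $0$. Its second derivatives are bounded by $C|z|^{-1}1_{\{0<|z|<\delta\}}$. Letting $\delta\to0$, we find that the normal part of $f$ satisfies $\int_0^t1_{\{Z_s=0\}}f_s^\perp\,ds=0$ for all $t$. This proves the claim.

By (H2), $g_t\in\widehat F(X_t)$ for a.e. $t$. Measurable selection and the martingale representation theorem now give an admissible process with cost at most $v(\bar x)$. □

## 3. Viscosity solutions of the Hamilton–Jacobi equation

From now on (H1)–(H3) are assumed.

### 3.1. Upper and lower solutions

Let
$$H_i(x,p,X)\doteq\max_{\alpha\in A_i}\{-{\rm tr}(a_i(x,\alpha)X)-f_i(x,\alpha)\cdot p-\ell_i(x,\alpha)\}.$$
On a highway $\mathcal M$ this depends only on $x$ and the tangential part of $p$, and we write $H_{\mathcal M}(x,p)$.

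**Definition 1.** A continuous function $u$ is a **lower solution** if the following hold for all $\varphi\in\mathcal C^2$.

(i) If $u-\varphi$ has a local maximum at $x$, then for at least one open stratum with $x\in\overline{\mathcal M}_i$,
$$\beta u(x)+H_i(x,D\varphi(x),D^2\varphi(x))\le0.\tag{11}$$

(ii) If the restriction of $u-\varphi$ to a highway $\mathcal M$ has a local maximum at $x$, then
$$\beta u(x)+H_{\mathcal M}(x,D\varphi(x))\le0.\tag{12}$$

It is **strict** if the right-hand sides can locally be replaced by some $-\eta<0$.

**Definition 2.** A **viscosity solution** is a lower solution that is also an upper solution.

Condition (ii) comes from [7]. Condition (i) reflects the option of ignoring the highways.

With $x_0$ and $\mathcal M$ as in (H3), a bounded lower solution satisfies
$$|u(x)-u(y)|\le L|x-y|\qquad\text{for }x\in\Sigma,\ y\in\mathcal M\text{ near }x_0,\tag{13}$$
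where $L$ depends on $u$ only through $\|u\|_\infty$. Indeed, (12) and (H1b) bound the gradient of $u$ along each highway. In the chart, the segment $]y,x]$ lies in a single highway.

### 3.2. Elliptic estimates

Let $\mathcal P(X)=\max\{{\rm tr}(aX);\ \lambda I\le a\le\Lambda I\}$. For $\mu\ge0$, we call an upper semicontinuous $w$ a *$\mu$-subsolution* if $\mathcal P(D^2w)+\Lambda|Dw|\ge-\mu$ in the viscosity sense. We call $w$ a *$\mu$-supersolution* if $-w$ is a $\mu$-subsolution. A bounded lower solution is a $\mu$-subsolution in all of $\mathbb R^N$, for some $\mu$.

Up to a change of constants, these inequalities are preserved by $\mathcal C^{1,1}$ charts, as one sees by mollifying the chart. The same holds with $\mathcal P$ replaced by a maximum or minimum of operators with Lipschitz coefficients.

We use the following known facts.

**(E1)** (Krylov–Safonov estimates; see [8, Chapter 4] and [20].) There is $p_0>0$ such that, for $r\le1$, a nonnegative $\mu$-supersolution in $B_{2r}$ satisfies the weak Harnack inequality
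$$\Big(r^{-N}\!\int_{B_r}w^{p_0}\Big)^{1/p_0}\le C\big(\inf_{B_r}w+\mu r^2\big).$$
For each $p>0$, a $\mu$-subsolution in $B_{2r}$ satisfies the local maximum principle
$$\sup_{B_r}w\le C_p\Big(r^{-N}\!\int_{B_{2r}}(w^+)^p\Big)^{1/p}+C_p\mu r^2.$$
Functions that are both $\mu$-sub- and $\mu$-supersolutions obey interior Hölder estimates.

**(E2)** (See [9].) In an open stratum, a strict subsolution of (7) cannot touch a supersolution from below.

Fact (E2) has two consequences for a subsolution $u$ and a supersolution $v$. First, adding test functions to $u$ shows that $v-u$ is a $\mu$-supersolution outside $\Sigma$, with $\mu=\beta\sup(v-u)^+$. Second, if $u,v$ are bounded and $u\le v$ on $\Sigma$, then $u\le v$ everywhere. This follows by subtracting $\varepsilon(C+\sqrt{1+|x|^2})$ from $u$.

Let $d(x)={\rm dist}(x,\Sigma)$. In the next lemma, inequalities "on $\Sigma$" refer to upper or lower limits. Part (iii) follows the iteration of De Silva and Savin [10].

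**Lemma 1.** *Let $S$ be a region at $x_0\in\mathcal M$. There are $\theta,\kappa_0\in\,]0,1[$ and $R\ge2$ such that the following hold for small $r$, and for $x\in\Sigma$, $y\in\mathcal M$ near $x_0$.*

(i) *If $w$ is a $\mu$-subsolution in $B(x,r)\setminus\Sigma$, or in $S\cap B(x,r)$, and $w\le0$ on $\Sigma$, then*
$$w(x')\le C\big(|x'-x|/r\big)^\theta(\sup w^++\mu r^2).$$

(ii) *In $S\cap B(y,Rr)$, let $w\ge0$ be a $\mu$-supersolution and let $\omega\le w$ be a $\mu$-subsolution with $\omega\le0$ on $\Sigma$. Then, for every $x'\in S\cap B(y,r)$ with $d(x')\ge\kappa r$,*
$$\sup_{S\cap B(y,r)}\omega\le C_\kappa\big(w(x')+\mu r^2\big).$$

(iii) *Let $w$ be a $\mu$-supersolution in $S\cap B(y,2r)$ with $w\ge0$ on $\Sigma$. Assume that, for some $A\ge0$, one has $w\ge-\kappa_0A$ everywhere and $w\ge A$ where $d\ge\kappa_0r$. Then $w\ge-C\mu r^2$ in $S\cap B(y,r)$.*

*Proof.* We use four geometric properties.

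(G1) The ball $B(x,r/2)$ contains a ball $B'$ of radius $r/C$ that $\Sigma$ cuts into two open parts, each filling a fixed fraction of $\frac12B'$.

(G2) The set $\{d<t\}$ fills at most a fraction $Ct/r$ of any ball of radius $r$.

(G3) Each $\xi\in S$ is joined to a point where $d\ge4d(\xi)$ by a path of length at most $Cd(\xi)$, along which $d\ge d(\xi)/C$.

(G4) Two points of $S\cap B(y,r)$ with $d\ge\kappa r$ are joined in $S\cap B(y,Cr)$ by a path of length at most $C_\kappa r$, along which $d\ge r/C_\kappa$.

These properties are preserved by bi-Lipschitz maps, so it suffices to check them for polyhedral cones. There $\Sigma$ is a union of convex pieces of finitely many hyperplanes, which gives (G1) and (G2). For (G3), first move slightly away from all these hyperplanes, and then follow an interior direction of the convex cone so reached. Property (G4) follows by scaling and compactness.

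(i) The function $w^+$, extended by zero, is a $\mu$-subsolution in $B(x,r)$. Its restriction to either part of $B'$, extended by zero, is a $\mu$-subsolution in $B'$. The weak Harnack inequality gives $w^+\le(1-c)\sup w^++C\mu r^2$ in $\frac12B'$. A second application gives the same bound in $B(x,r/2)$, with a smaller $c$. Now iterate.

(ii) By (G3) and (G4), each $\xi\in S\cap B(y,2r)$ is joined to $x'$ by a Harnack chain in $S\cap B(y,Rr)$ with at most $C_\kappa+C\log^+(r/d(\xi))$ balls. Hence the $L^{p_0}$ mean of $w$ over $B(\xi,d(\xi)/2)$ is at most $C_\kappa(r/d(\xi))^C(w(x')+\mu r^2)$. By (G2), for small $p$ the $L^p$ mean of $w$ over $S\cap B(y,2r)$ is at most $C_\kappa(w(x')+\mu r^2)$. Apply the local maximum principle to $\omega^+$, extended by zero.

(iii) Adding a concave quadratic with values in $[0,C\mu r^2]$ and scaling, we may take $\mu=0$ and $r=A=1$. Put $t_j=\kappa_02^{-j}$ and $B^j=B(y,1+2^{-j})$. We show by induction that, in $S\cap B^j$,
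$$w\ge c^j\ \text{ where }d\ge t_j,\qquad w\ge-c^{j+1}\ \text{ everywhere}.$$
This holds for $j=0$ if $\kappa_0\le c$. Assume it for $j$. Property (G3) and the weak Harnack inequality give $w+c^{j+1}\ge2c\cdot c^j$ in $S\cap B^{j+1}\cap\{d\ge t_{j+1}\}$. This fixes $c\in\,]0,1/2[$, independently of the small number $\kappa_0$.

By (G2), the subsolution $w^-$, extended by zero, vanishes on half of every ball of radius $Ct_j$ in $B^j$. Its supremum therefore drops by a fixed factor whenever the radius of $B^j$ is reduced by $2Ct_j$. If $\kappa_0$ is small, it has dropped by the factor $c$ on $B^{j+1}$. Letting $j\to\infty$ gives the result. □

**Lemma 2.** *Let $w$ be continuous on the closed half ball $\overline{B_1^+}=\{|x|\le1,\ x_N\ge0\}$, and both a $\mu$-sub- and a $\mu$-supersolution inside. Assume $|w(x)|\le L|x|$ when $x_N=0$. Then for $r\le1/2$ there are numbers $s(r)$ such that*
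$$|w-s(r)x_N|\le Cr\ \text{ in }B_r^+,\qquad|s(r)|\le C|\log r|.$$

*Proof.* Let $E(r)=\min_s\sup_{B_r^+}|w-sx_N|$, attained at $s(r)$. Then $r|s(r)|$ is bounded and $r|s(2r)-s(r)|\le2E(2r)$. It suffices to prove $E(r)\le Cr$.

Otherwise there are $r_n\to0$ such that $E(r_n)/r_n\to\infty$ and $E(r)/r\le E(r_n)/r_n$ for $r\ge r_n$. The functions
$$\big(w(r_nx)-s(r_n)r_nx_N\big)/E(r_n)$$
are bounded by $C\rho\log(2\rho)$ on $B_\rho^+$ for $\rho\ge1$. By (E1) and Lemma 1(i), a subsequence converges locally uniformly. The limit $\bar w$ vanishes on $\{x_N=0\}$ and satisfies $\mathcal P(\pm D^2\bar w)\ge0$.

Krylov's boundary estimate (see [18]) states that such a function satisfies $|\bar w-sx_N|\le C(|x|/\rho)^{1+\delta}\sup_{B_\rho^+}|\bar w|$ in $B^+_{\rho/2}$, where $s=\partial_N\bar w(0)$ and $\delta>0$ is universal. Letting $\rho\to\infty$ gives $\bar w=sx_N$. This contradicts the definition of $E(r_n)$. □

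### 3.3. The value function as a viscosity solution

**Proposition 1.** *Under (H1)–(H3), $V$ is continuous and is a viscosity solution.*

*Proof.* In (9) we may restrict to $\varphi\ge-1$. These functions are uniformly bounded lower solutions, so they satisfy (13) with a common constant. Apply Lemma 1(i) to $\varphi-\varphi(y)-Lr$ in $B(y,r)$. It follows that the upper semicontinuous envelope $V^*$ equals $V$ on $\Sigma$.

Outside $\Sigma$, $V^*$ is a subsolution by (9), and $V$ is a supersolution. Hence $V^*\le V$ by (E2), and $V$ is continuous. By $(*)$, it is a locally uniform limit of elements of $\mathcal F$. Both (11) and (12) pass to this limit. □

**Proposition 2.** *Under (H1)–(H3), $V$ satisfies the Harnack condition.*

*Proof.* We work in the chart of (H3) and translate $y$ to the origin, so that $S$ is a cone. Constants will not depend on $y$. Let $F(x,X)=\max_\alpha{\rm tr}(a(x,\alpha)X)$, where $a$ is the matrix of the stratum containing $S$, written in this chart.

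**1. (A homogeneous solution).** There is a function $h>0$ in $S$, homogeneous of some degree $\gamma>0$, such that $F(0,D^2h)=0$ and $\sup_{S\cap B_1}h=1$. In $S\cap B_1$ it satisfies
$$h\le Cd^\theta,\qquad h\ge c_\kappa>0\ \text{ where }d\ge\kappa,\qquad|Dh|+|D^2h|\le Cd^{-2}.\tag{14}$$

To see this, exhaust $S$ by cones over smooth subdomains of the sphere. By [1, Theorem 1.1], a positively homogeneous uniformly elliptic equation has in each such cone a positive solution, homogeneous of positive degree and vanishing on the boundary. Harnack's inequality bounds the degrees. After normalization, Lemma 1(i) gives the first estimate in (14), and Harnack's inequality then gives the second. We can thus pass to a limit. The last estimate is the interior Evans–Krylov estimate [8].

**2. (From one scale to the next).** We treat two cases together. With the upper sign below, $w=V(0)-V$. With the lower sign, $w=\varphi(0)-\varphi$, where $\varphi\in\mathcal F$ and $\varphi\ge-1$. Put $w_j(x)=2^jw(2^{-j}x)$. Then $|w_j|\le L$ on $\Sigma\cap B_1$, and in $S$
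$$\pm F(2^{-j}x,D^2w_j)\ge-C2^{-j}(1+|Dw_j|).$$
Suppose that $j$ is large, $b_j,e_j\ge0$, and
$$\pm(w_j-b_jh)\le e_j\qquad\text{in }S\cap B_1.\tag{15}$$
We claim that (15) also holds for $j+1$, with
$$b_{j+1}=\nu(b_j\pm C_0e_j),\qquad e_{j+1}=\tfrac12e_j+C_0(1+2^{-\theta j/4}b_j).\tag{16}$$
Here $\nu=2^{1-\gamma}<2$, and $C_0\ge1$ is a constant.

Let $t=2^{-j/4}$. Since $\pm w_j\le b_j+e_j$, Lemma 1(i) and (14) give
$$\pm(w_j-b_jh)\le E\doteq C\big(1+t^\theta(b_j+e_j)\big)\qquad\text{in }S\cap B_{3/4}\cap\{d\le t\}.$$
Where $d>t$, the left-hand side is a $\mu$-subsolution with $\mu=C2^{-j}(1+b_jt^{-2})\le E$. This uses (14) and the Lipschitz continuity of $a$. Therefore $(\pm(w_j-b_jh)-E)^+$ is an $E$-subsolution in $S\cap B_{3/4}$. It is bounded by $e_j$ and vanishes near $\Sigma$.

By Lemma 1(i), this function is at most $(e_j+E)/8$ in $B_{1/2}\cap\{d\le\kappa\}$, for a fixed small $\kappa$. Where $d\ge\kappa$ we have $e_j\le Ce_jh$. For large $j$ we conclude that
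$$\pm(w_j-b_jh)\le Ce_jh+\tfrac14e_j+C(1+t^\theta b_j)\qquad\text{in }S\cap B_{1/2}.$$
Rescaling gives (16).

It remains to prove (8) for $r=2^{-n}$, with $n$ large.

**3. (The case $\nu\le1+1/n$).** Use the upper sign, starting at a fixed index with $b_j=0$. By (16), the numbers $Z_j=b_j+4C_0e_j$ satisfy
$$Z_{j+1}\le\big(1+\tfrac1n+C2^{-\theta j/4}\big)Z_j+C.$$
Hence $Z_n\le Cn$. This means $V(0)-V\le Cr|\log r|$ in $S\cap B_r$, which implies (8).

**4. (The case $\nu>1+1/n$).** Use the lower sign and suppose (15) holds for $j=n$. Put $Z_j=b_j-4C_0e_j$. For $j\ge n$, as long as $Z_j\ge0$, (16) gives
$$Z_{j+1}\ge(\nu-C2^{-\theta j/4})Z_j-C\ge\big(1+\tfrac1{2n}\big)Z_j-C.$$
If $Z_n>2Cn$, then $\sup_{S\cap B_1}w_j\ge b_j-e_j\ge Z_j\to\infty$. This is impossible because $\varphi$ is Lipschitz.

Now approximate $V$ locally uniformly by such functions $\varphi$. For $w=V(0)-V$ and any $b,e\ge0$, we obtain
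$$w_n\ge bh-e\ \text{ in }S\cap B_1\quad\Longrightarrow\quad b\le4C_0e+Cn.\tag{17}$$

Set $N^-=\sup_{S\cap B_1}w_n$ and $N^+=\sup_{S\cap B_R}(-w_n)$. Apply Lemma 1(ii) to the supersolution $w_n+N^+$ and the subsolution $w_n-LR$. With $b=N^-/C_\kappa$, it gives $w_n\ge b-N^+-C$ at the points of $S\cap B_1$ where $d\ge\kappa$. Elsewhere $w_n\ge-N^+$ and $h\le C\kappa^\theta$. Thus (17) applies with $e=N^++C+C\kappa^\theta b$. For a fixed small $\kappa$ this yields $N^-\le C(N^++n)$, which is (8). □

## 4. Uniqueness of the viscosity solution

### 4.1. The comparison theorem

**Theorem 2.** *Let (H1)–(H3) hold. Let $v$ be a bounded upper solution, and let $u$ be a bounded lower solution that satisfies the Harnack condition. Then $u\le v$.*

*Proof.* We may assume that $u$ solves (7) outside $\Sigma$. Indeed, let $\tilde u$ be the supremum of all bounded upper semicontinuous functions that equal $u$ on $\Sigma$ and are subsolutions outside $\Sigma$. By Lemma 1(i), $\tilde u$ is continuous at the points of $\Sigma$. By Perron's method and (E2), it is a continuous solution outside $\Sigma$. Since $\tilde u\ge u$ with equality on $\Sigma$, it is again a lower solution and satisfies (8).

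We shall prove the following at every point $x_0$.

**(P)** *A function $tu+\psi$, with $0\le t\le1$ and $\psi$ smooth, that is a strict lower solution near $x_0$ cannot touch $v$ from below at $x_0$.*

This implies the theorem. If $u>v$ somewhere, a downward translate of the strict lower solution $u-\varepsilon(C+\sqrt{1+|x|^2})$ would touch $v$.

In open strata, (P) is (E2). Arguing by induction on the codimension, let $x_0$ lie on a highway $\mathcal M$, and assume (P) at all nearby points outside $\mathcal M$. Choose smooth coordinates $x=(y,z)\in\mathbb R^k\times\mathbb R^m$ with $x_0=0$ and $\mathcal M=\{z=0\}$. The inductive assumption gives a maximum principle:

**(P′)** *Let $\Omega$ be a small open set. If a continuous function is a strict lower solution of the form in (P) on $\Omega\setminus\mathcal M$, and is at most $v$ on $\partial\Omega\cup(\Omega\cap\mathcal M)$, then it is at most $v$ in $\Omega$.*

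Suppose (P) fails at $0$, and call the touching function $u$ again. It is a strict lower solution with some margin $\eta$. It satisfies (8) and (13), and it is a $\mu$-supersolution outside $\Sigma$.

The function $|z|$ is convex and has bounded gradient. So (P′) applies in a small ball to $u+2\varepsilon|z|-\varepsilon'|x|^2$, with $\varepsilon\ll\varepsilon'\ll1$. For all small $\varepsilon>0$ we get
$$v\ge u+2\varepsilon|z|-|x|^2\qquad\text{near }0.\tag{18}$$

**CASE 1: $m=1$.** We blow up and reduce to one variable, in the spirit of [16]. Take $r_n\to0$. Lemma 2, applied on both sides of $\mathcal M$, gives
$$\frac{u(r_nx)-u(0)}{r_n}=p_nz+k_n|z|+w_n(x),$$
where $r_n(|p_n|+|k_n|)\to0$ and $w_n$ is bounded on $B_2$. By (13), (E1) and Lemma 1(i), we may assume that $w_n\to w$ uniformly on $B_1$. The numbers $k_n$ are bounded below, by the weak Harnack inequality for $C-k_n|z|-w_n$. So we may also assume $k_n\to k_\infty\in\,]-\infty,+\infty]$.

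Let $\bar v$ be the lower relaxed limit of $(v(r_nx)-u(0))/r_n-p_nz$. By (18),
$$\bar v\ge w+(k_\infty+2\varepsilon)|z|,\qquad\bar v(0)=w(0)=0.$$
Put $\bar H(q)=\beta u(0)+H_{\mathcal M}(0,q)$ and $F^\pm(X)=\min_\alpha{\rm tr}(a^\pm(0,\alpha)X)$, where $a^\pm$ are the matrices on the two sides. The highway dynamics do not see the term $p_nz$. Stability of viscosity inequalities therefore gives:

- $\bar H(D_yw)\le-\eta$ on $\mathcal M$.
- $F^\pm(D^2\bar v)\le0$ where $\pm z>0$.
- If $\varphi$ touches $\bar v$ from below at a point of $\mathcal M$, then $\min_\pm F^\pm(D^2\varphi)\le0$ or $\bar H(D_y\varphi)\ge0$.

Assume first that $k_\infty<\infty$. Then $w+k_\infty|z|$ satisfies $F^\pm\ge0$ outside $\mathcal M$ and $\mathcal P\ge0$ everywhere. Set
$$\bar u=w+(k_\infty+\varepsilon)|z|+\tau(C_*z^2-|y|^2),$$
with $C_*$ large and then $\tau>0$ small. Then $F^\pm(D^2\bar u)\ge\tau$ outside $\mathcal M$, and $\bar H(D_y\bar u)\le-\eta/2$ on $\mathcal M$. Moreover $\bar u-\bar v$ has a strict maximum over $B_1$ at $0$.

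For small $\delta$, the function $\bar u(y,z)-\bar v(y',z)-|y-y'|^2/\delta$ has a local maximum near the origin. Since $F^\pm$ have constant coefficients, the strict inequality forces $z=0$ there. Translate $\bar u$ and $\bar v$ so that this maximum is at $y=y'=0$ and both functions vanish at $0$. Then, for some $q$ and $K>0$,
$$\bar u(y,z)-q\cdot y-K|y|^2\ \le\ \bar v(y',z)-q\cdot y'+K|y'|^2\tag{19}$$
for small $y,y',z$. Taking $y'=0$ and $z=0$ shows that $\bar H(q)\le-\eta/2$.

For a small $\rho$, consider
$$\zeta(z)=\max_{|y|\le\rho}\{\bar u(y,z)-q\cdot y-2K|y|^2\}-\varepsilon|z|.$$
We have $\zeta(0)=0$, and the maximum is interior for small $z$. Since $\bar u-\varepsilon|z|$ satisfies $\mathcal P\ge0$ across $\mathcal M$, it follows that $\zeta''\ge-C$ near $0$. Hence $\zeta(z)\ge pz-Cz^2$ for some $p$, and (19) gives
$$\bar v(y',z)\ge q\cdot y'-K|y'|^2+pz+\varepsilon|z|-Cz^2.\tag{20}$$
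Thus $q\cdot y'-K|y'|^2+pz+K'z^2$ touches $\bar v$ from below at $0$, for every $K'$. Taking $K'$ large yields $\bar H(q)\ge0$, a contradiction.

If $k_\infty=+\infty$, then $\bar v=+\infty$ outside $\mathcal M$. We double the variables on $\mathcal M$ alone, with $\bar u=w-\tau|y|^2$. Then (20) is trivial for $z\ne0$, and the same contradiction follows.

**CASE 2: $m\ge2$.**

**1. (Smooth replacements).** The function $g(y)=u(y,0)$ is Lipschitz. Near $0$, its gradient lies a.e. in the compact convex set
$$Q=\{q\,;\ |q|\le L,\ \beta u(0)+H_{\mathcal M}(0,q)\le-\eta/2\}.$$
For $x\in\Sigma$, let $H^0(x,\cdot)$ be the maximum in (7) restricted to elements of $G(x)$ with $a=0$. It is upper semicontinuous in $x$ and dominates the highway Hamiltonian at $x$.

By (H2) and the minimax theorem, $\inf_{p\in\mathbb R^m}H^0(0,(q,p))=H_{\mathcal M}(0,q)$. Convexity and a partition of unity give a smooth map $P$ with
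$$\beta u(0)+H^0\big(0,(q,P(q))\big)\le-\eta/3\qquad\text{for }q\in Q.$$

Let $R_1=4RC_H$, where $C_H$ is the constant in (8) in the present coordinates. Define
$$\rho_n=\rho_0R_1^{-n},\qquad T_n=\{|y|\le r,\ |z|\le\rho_n\}.$$
Let $g_n$ be the mollification of $g$ at scale $K\rho_n$, and put $l_n(y,z)=g_n(y)+P(Dg_n(y))\cdot z$. On $T_n$,
$$|l_n-g|\le CK\rho_n,\qquad\big|Dl_n-(Dg_n,P(Dg_n))\big|\le\frac CK,\qquad|D^2l_n|\le\frac C{K\rho_n}.\tag{21}$$
If $r$, $1/K$ and $K\rho_0$ are small, then $Dg_n\in Q$ and
$$\beta l_n+H^0(x,Dl_n)\le-\eta/4\qquad\text{on }\Sigma\cap T_n.\tag{22}$$

**2. (The sequence of lower solutions).** Let $\delta_n=\delta/(n+1)$. This series diverges. We stop it and reduce its last term so that $\sum_{j<n^*}\delta_j=1$. For $n\le n^*$ define
$$u_n=u+\sum_{j<n}\delta_j(l_j-u)+\varepsilon|z|-|y|^2+m_n.$$
The constant $m_n$ is chosen so that the minimum of $v-u_n$ on $T_0\cap\mathcal M$ is zero. Then $m_0=0$ and, by (21),
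$$|m_{n+1}-m_n|\le CK\rho_n\delta_n.\tag{23}$$
Fix a smooth $\chi$ with support in $]0,1[$, such that $0\le\chi\le1$ and $\chi(1/R_1)=1$. Put $\chi_n=\varepsilon_1\rho_n\chi(|z|/\rho_n)$.

Choose $\varepsilon$ and $r$ small, then $\varepsilon_1$ and $1/K$ much smaller than $\varepsilon$, and then $\rho_0$ small. The following hold for all $n$ and $\delta$.

(a) *The functions $u_n$, $u_n+\chi_n$ and $u_{n+1}+\chi_n$ are strict lower solutions in the interior of $T_n\setminus\mathcal M$.*

Each is a convex combination of $u$ and the $l_j$, plus a term that is small in $\mathcal C^1$. So (12) follows from (22). For (11), we use that ${\rm tr}(aD^2|z|)\ge\lambda/|z|$, because $m\ge2$. By (21), the smooth part $\psi$ of each function satisfies
$${\rm tr}(aD^2\psi)\ge\frac{\varepsilon\lambda-C\varepsilon_1-C/K}{|z|}-C\ge\frac{\varepsilon\lambda}{2\rho_0}-C.$$
This dominates all the lower order terms in $\psi$.

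(b) *One has $v\ge u_n+\chi_n$ on $T_n\cap\{|y|\ge r/2\}$.*

Indeed $v\ge u$, while $u_n+\chi_n-u+|y|^2$ tends to zero uniformly as $\rho_0\to0$.

We shall prove by induction that, for small $\delta$,
$$v\ge u_n\qquad\text{on }T_n.\tag{24}$$
For $n=0$ this follows from (18).

**3. (The inductive step).** Assume (24) up to the index $n$. The function $\chi_n$ vanishes on $\mathcal M$ and on $\{|z|=\rho_n\}$. Hence (a), (b) and (P′) improve (24) to
$$w\doteq v-u_n-\chi_n\ge0\qquad\text{on }T_n.\tag{25}$$
Write $\rho=\rho_{n+1}$. Again by (a), (b) and (P′), it suffices to prove $v\ge u_{n+1}$ at the points with $|y|\le r/2$ and $|z|=\rho$. At these points $\chi_n=\varepsilon_1\rho_n$.

An integer $n_0$, independent of $\delta$, will be fixed below. For $n<n_0$ we take $\delta$ so small that $|u_{n+1}-u_n|\le\varepsilon_1\rho_n$, and use (25).

Now let $n\ge n_0$. Fix $y$ with $|y|\le r/2$, identify it with $(y,0)$, and put $\hat u=u-g(y)$. By (13), (21) and (23), there is $E\le C'(n+1)\rho_n$, with $C'$ independent of $n,y,\delta$, such that $E\ge4\rho|\log4\rho|$ and, in $B(y,\rho_n)$,
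$$|\hat u|\le E\ \text{ on }\Sigma,\qquad|u_{j+1}-u_j+\delta_j\hat u|\le\delta_jE\quad\text{for }n-n_0\le j\le n.\tag{26}$$

Let $s=\sum_{j=n-n_0}^{n-1}\delta_j$, so that $s\ge n_0\delta_n$. The earlier inequality $v\ge u_{n-n_0}$ gives
$$w\ \ge\ \omega\doteq s(\hat u-E)-\varepsilon_1\rho_n.$$
Thus $w$ is large wherever $\hat u$ is large and positive. The Harnack condition will let us use this where $\hat u$ is negative.

Fix a region $S$ and set
$$A=\inf\{w(x)\,;\ x\in S\cap B(y,4\rho),\ d(x)\ge2\kappa_0\rho\}.$$
By (a) and (E2), $w$ is a $\mu$-supersolution in $S$. The function $\omega$ is a $\mu$-subsolution, and $\omega\le0$ on $\Sigma$. Here $\mu$ is independent of $n,\delta,\rho_0$. We may therefore assume that $\rho_0$ was chosen to make $\mu\rho^2$ an arbitrarily small multiple of $\varepsilon_1\rho_n$.

Lemma 1(ii), with radius $4C_H\rho$, yields
$$\sup_{S\cap B(y,4C_H\rho)}\hat u\le E+\frac Cs(A+\varepsilon_1\rho_n).$$
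By (8), $-\hat u$ is at most a constant multiple of the right-hand side in $S\cap B(y,4\rho)$. In that set, (26) gives
$$u_{n+1}-u_n\le C_1\delta_nE+\frac{C_1}{n_0}(A+\varepsilon_1\rho_n),$$
where $C_1\ge1$ does not depend on $n,n_0,\delta$.

Choose $n_0\ge4C_1/\kappa_0$. Then choose $\delta$ so that $C_1\delta_nE\le\varepsilon_1\rho_n/4$ for all $n$. This is possible because $\delta_nE\le C'\delta\rho_n$. Consider
$$\widetilde w=v-u_{n+1}-\chi_n+\tfrac12\varepsilon_1\rho_n.$$
In $S\cap B(y,4\rho)$ it is a $\mu$-supersolution and satisfies $\widetilde w\ge w-\kappa_0A/4$. On $\Sigma$ it is nonnegative, by (25) and (26).

Lemma 1(iii), with $A/2$ in place of $A$, gives $\widetilde w\ge-C\mu\rho^2\ge-\frac12\varepsilon_1\rho_n$ in $S\cap B(y,2\rho)$. This holds for every region $S$. Hence $v\ge u_{n+1}$ at all points $(y,z)$ with $|z|=\rho$, and (24) is proved.

**4. (Conclusion).** For $n=n^*$, the function $u_n-\varepsilon|z|$ is smooth. By (24), $u_n$ touches $v$ from below at a point of $\mathcal M$. This point is interior to $T_n$, by the estimate used for (b). For every $K'$, the smooth function $u_n-\varepsilon|z|+K'|z|^2$ also touches $v$ from below there.

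The set $G$ at that point is the convex hull of its elements with $a=0$ and its elements with $a\ge\lambda I$. The former violate the supersolution inequality by (22). The latter violate it when $K'$ is large. This contradiction proves (P). □

**Corollary 1.** *Under (H1)–(H3), the value function is the unique bounded viscosity solution that satisfies the Harnack condition.*

*Proof.* By Propositions 1 and 2, $V$ is such a solution. Any other one is at least $V$ by Theorem 1, and at most $V$ by Theorem 2. □

### 4.2. When the Harnack condition is automatic

**Theorem 3.** *Let (H1)–(H3) hold. Assume that one of the following holds at each point $x_0$ of a stratum of codimension at least two.*

(a) *In the chart of (H3), every region at $x_0$, with at most one exception, is contained in a half space.*

(b) *The matrix $a_i(x_0,\alpha)$ is the same for all adjacent open strata and all controls.*

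*Then $u\le v$ for every bounded lower solution $u$ and every bounded upper solution $v$. In particular, $V$ is the unique bounded viscosity solution.*

Condition (a) always holds in codimension two, since at most one sector can have an opening larger than $\pi$. It also holds if $\Sigma$ is a union of hyperplanes or the boundary of a convex polytope.

*Proof.* As in Theorem 2, we may assume that $u$ solves (7) outside $\Sigma$. We verify (8). Call a region $S$ *tame* if
$$|u-u(y)|\le Cr|\log r|\qquad\text{in }S\cap B(y,r),$$
uniformly for $y\in\mathcal M$ near $x_0$ and small $r$. In a tame region, (8) is trivial.

**1. (One exception is allowed).** Suppose all regions other than $S$ are tame. Then
$$A\doteq\sup_{B(y,4r)}u-u(y)\le\sup_{S\cap B(y,4r)}u-u(y)+Cr|\log r|.$$
The function $A+u(y)-u$ is a nonnegative $\mu$-supersolution in the whole ball $B(y,4r)$, and it equals $A$ at the center. Its $L^{p_0}$ mean over $B(y,2r)$ is therefore at most $C(A+r^2)$.

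By (13), $(u(y)-u-4Lr)^+$ is a $\mu$-subsolution in $B(y,4r)$. The local maximum principle gives $u(y)-u\le C(A+r)$ in $B(y,r)$. This proves (8) in $S$.

**2. (A region in a half space is tame).** We may take the boundary of the half space to contain $\mathcal M$. In a small half ball centered at $0$, solve $\mathcal P(D^2w)+\Lambda|Dw|=-1$ with boundary values $|x|$. Since $|x|$ is convex, $w\ge|x|$. By Lemma 2, $w\le C|x||\log|x||$. By (13) and comparison, $|u-u(y)|\le Cw(\cdot-y)$ in $S$. This settles case (a).

**3. (Case (b)).** After a linear change of the chart, assume that the common matrix is $I$. Let $\lambda_1(S)$ be the first Dirichlet eigenvalue of the intersection of the cone $S$ with the unit sphere.

We claim that $S$ is tame if $\lambda_1(S)>N-1$. Otherwise there are $y_n\to x_0$ and $r_n\to0$ for which $A_n(r)=\sup_{S\cap B(y_n,r)}|u-u(y_n)|$ satisfies
$$A_n(r_n)/r_n\to\infty,\qquad A_n(r)/r\le A_n(r_n)/r_n\quad\text{for }r_n\le r\le r_0.$$
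By (13), (E1) and Lemma 1(i), a subsequence of $(u(y_n+r_nx)-u(y_n))/A_n(r_n)$ converges locally uniformly on $\overline S$. The limit is nonzero and harmonic in $S$, vanishes on $\partial S$, and grows at most linearly. Its coefficients with respect to the spherical Dirichlet eigenfunctions are multiples of $r^{\gamma_j}$, and every $\gamma_j$ exceeds $1$. So they all vanish, a contradiction.

Finally, suppose two regions have $\lambda_1\le N-1$. Extend their first eigenfunctions by zero. Some nontrivial combination of these has mean zero and Rayleigh quotient at most $N-1$. By the equality case of the Poincaré inequality on the sphere, it is the restriction of a linear function. The two regions then lie in opposite half spaces and leave no room for another, so step 2 applies. In all cases at most one region is not tame. □

### 4.3. An example of non-uniqueness

**Theorem 4.** *There is a problem in $\mathbb R^3$ satisfying (H1)–(H3), with two open strata carrying constant covariances and no drift, that has a bounded viscosity solution different from $V$.*

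*Proof.* Let $\Sigma$ be the cone
$$x_3=\frac{x_1^2-x_2^2}{\sqrt{x_1^2+x_2^2}},$$
including the origin. Let $S^+$ and $S^-$ be the open sets above and below it. The strata are $S^+$, $S^-$, $\Sigma\setminus\{0\}$ and $\{0\}$. Since $\Sigma$ is the graph of a homogeneous Lipschitz function, smooth away from $0$, (H3) holds. Take
$$a^+={\rm diag}(1,T^2,1),\qquad a^-={\rm diag}(T^2,1,1).$$

The substitution $x_2=T\xi_2$ turns ${\rm tr}(a^+D^2\,\cdot)$ into the Laplacian. It turns $S^+$ into a cone that increases, as $T\to\infty$, to
$$\mathbb R^3\setminus\{\xi_2=0,\ x_3\le|x_1|\}.$$
This cone is connected and contains two disjoint half spaces. Its first spherical eigenvalue is therefore less than $2$, and the same is true for large finite $T$.

For such $T$ there is a function $h^+>0$ in $S^+$, homogeneous of degree $\gamma\in\,]0,1[$, with ${\rm tr}(a^+D^2h^+)=0$ and $h^+=0$ on $\Sigma$. By symmetry, $h^-(x)=h^+(x_2,x_1,-x_3)$ has the same properties in $S^-$. Extend both functions by zero. By Hopf's lemma and homogeneity, their inner normal derivatives on $\Sigma\setminus\{0\}$ are comparable to $|x|^{\gamma-1}$. So for small $\kappa>0$ the function $h^+-\kappa h^-$ has a strictly convex kink along $\Sigma\setminus\{0\}$.

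Let $\chi\ge0$ be a smooth cutoff equal to $1$ near $0$, and define
$$U=K+\chi\,(h^+-\kappa h^-),\qquad\ell^\pm=\beta U-{\rm tr}(a^\pm D^2U)\quad\text{in }S^\pm.$$
The costs $\ell^\pm$ are bounded and uniformly continuous, and they are nonnegative for large $K$. On the highways allow all tangent velocities of length at most $1$, at cost $\beta K$. Then (H1) and (H2) hold.

The function $U$ is a classical solution outside $\Sigma$. On $\Sigma$ we have $U=K$. This gives (12), and the choice $(a,f,c)=(0,0,\beta K)$ shows that $U$ is an upper solution.

No smooth function touches $U$ from above at the origin, because $\gamma<1$. None does so at the other points of $\Sigma$ where $\chi>0$, because of the kink. At a point of $\Sigma$ where $\chi=0$, the function $U-K$ vanishes to infinite order and $\ell^\pm=\beta K$, so (11) holds.

Thus $U$ is a viscosity solution. In $S^-$ near the origin, $U-U(0)=-\kappa h^-$ is negative and of order $r^\gamma$, so $U$ violates (8). By Proposition 2, $U\ne V$. □

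**Remark 1.** Theorem 3(b) applies to this same cone when the two covariances are equal. The non-uniqueness is thus caused by the geometry and the noise together. It occurs although the noise is nondegenerate and the highways are fully controllable.

**Remark 2.** The results do not cover noise along the highways, degenerate noise in the open strata, or networks with cusps.

## References

[1] S. N. Armstrong, B. Sirakov and C. K. Smart, *Singular solutions of fully nonlinear elliptic equations and applications*, Arch. Ration. Mech. Anal., **205** (2012), 345–394.

[2] G. Barles, A. Briani and E. Chasseigne, *A Bellman approach for regional optimal control problems in $\mathbb R^N$*, SIAM J. Control Optim., **52** (2014), 1712–1744.

[3] G. Barles and E. Chasseigne, *(Almost) everything you always wanted to know about deterministic control problems in stratified domains*, Netw. Heterog. Media, **10** (2015), 809–836.

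[4] G. Barles and E. Chasseigne, "On Modern Approaches of Hamilton–Jacobi Equations and Control Problems with Discontinuities," Birkhäuser, Cham, 2024.

[5] R. C. Barnard and P. R. Wolenski, *Flow invariance on stratified domains*, Set-Valued Var. Anal., **21** (2013), 377–403.

[6] R. F. Bass and É. Pardoux, *Uniqueness for diffusions with piecewise constant coefficients*, Probab. Theory Related Fields, **76** (1987), 557–572.

[7] A. Bressan and Y. Hong, *Optimal control problems on stratified domains*, Netw. Heterog. Media, **2** (2007), 313–331.

[8] L. A. Caffarelli and X. Cabré, "Fully Nonlinear Elliptic Equations," Amer. Math. Soc., Providence, 1995.

[9] M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., **27** (1992), 1–67.

[10] D. De Silva and O. Savin, *A short proof of boundary Harnack principle*, J. Differential Equations, **269** (2020), 2419–2429.

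[11] I. U. Erneta, *Fully nonlinear oblique transmission problems: well-posedness*, arXiv:2606.14856.

[12] S. N. Ethier and T. G. Kurtz, "Markov Processes: Characterization and Convergence," Wiley, New York, 1986.

[13] W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, SIAM J. Control Optim., **27** (1989), 1136–1155.

[14] C. Imbert and V. D. Nguyen, *Effective junction conditions for degenerate parabolic equations*, Calc. Var. Partial Differential Equations, **56** (2017), Paper 157.

[15] O. Jerhaoui and H. Zidani, *A general comparison principle for Hamilton Jacobi Bellman equations on stratified domains*, ESAIM Control Optim. Calc. Var., **29** (2023), Paper 9.

[16] P.-L. Lions and P. E. Souganidis, *Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions*, Rend. Lincei Mat. Appl., **28** (2017), 807–816.

[17] I. Ohavi, *Strong comparison principle for fully nonlinear partial differential equations with Hamiltonians discontinuous in all variables*, arXiv:2606.14481.

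[18] L. Silvestre and B. Sirakov, *Boundary regularity for viscosity solutions of fully nonlinear elliptic equations*, Comm. Partial Differential Equations, **39** (2014), 1694–1717.

[19] M. Soria-Carro and P. R. Stinga, *Regularity of viscosity solutions to fully nonlinear elliptic transmission problems*, Adv. Math., **435** (2023), Paper 109353.

[20] N. S. Trudinger, *Comparison principles and pointwise estimates for viscosity solutions of nonlinear elliptic equations*, Rev. Mat. Iberoamericana, **4** (1988), 453–468.
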